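# THE RACE AGAINST FORGETTING: LIMITS OF PHYSICAL CANCELLATION AT FIXED NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

Under relative sensing noise, driving a state toward zero sharpens its readings. We determine how far this can go when the noise level $\sigma$ is fixed and feedback is unlimited. Consider an unknown stable, invertible, fully actuated system of dimension $n\ge2$, with radial Gaussian sensing, bounded input energy and an additive floor $f\to0$. From one trajectory whose length is superlogarithmic and subpolynomial in $1/f$, the locally minimax error of a zeroing command is $f^{\alpha+o(1)}$ in probability, where $\alpha=(1-\log\lambda/\log\gamma)_+<1$. Here $\lambda$ is the smallest eigenvalue modulus and $\gamma$ is the best contraction factor attainable by feedback. Without floors, the command can locally be learned exponentially fast exactly when $\gamma<\lambda$.

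We also locate $\gamma$, for stable and unstable invertible drifts. A linear controller attains an explicit Riccati root. When the condition number and $n\sigma^2$ are bounded, no nonlinear controller improves on this root by more than a factor $1+O(\sqrt{\log n/n})$. The resulting thresholds for stabilization and for exponential learning are asymptotically exact in high dimension.

## 1 Introduction

A stable plant forgets where it started. To learn the command that zeroes a preparation, an experiment must read that preparation before its trace disappears in the noise. Signal-dependent sensing offers a way to do so: feedback shrinks the state, and the noise shrinks with it.

*Causal Echoes* (Anonymous, 2026) calls this physical cancellation. It proves that $K$ feedback packets give command error of order $\sigma^{K+1}+f$, where $f$ is the additive floor and the constants depend on $K$. A given sensor has a fixed $\sigma$, so approaching a small floor requires a growing depth. That paper's experiments show that added depth can then increase the error, and it traces the loss to its policy's backward reconstruction. This leaves open whether a better policy reaches the floor.

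We show that, for the stable systems of Section 3 and in subpolynomial time, none does. The attainable precision is set by a race between the contraction produced by feedback and the decay of the fastest mode. If feedback wins, the error is a fractional power of the floor. If it loses, unlimited interaction gives the same floor exponent as open-loop calibration.

Deciding the race requires the best contraction factor over all nonlinear controllers. In the scalar case, nonlinear controllers are known to beat linear ones (Ding et al., 2019). We prove that their advantage vanishes in high dimension for well-conditioned drifts and bounded $n\sigma^2$.

We begin with normal drifts, where the answer has a closed form. We then state the general laws and explain the policy and the lower bounds. The appendices contain complete proofs.

## 2 The simplest case: two decay rates, one trajectory

Let $A$ be stable, invertible and normal, with eigenvalues $\lambda_1,\dots,\lambda_n$. Put

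$$\lambda=\min_i|\lambda_i|,\qquad \bar\lambda^2=\frac1n\sum_i|\lambda_i|^2,\qquad \nu^2=n\sigma^2 .$$

The number $\nu$ is the RMS size of the readout noise vector relative to the state. Hold it fixed, keep the condition number of $A$ bounded, and take $n$ large.

**The core result.** Without floors, the boundary for learning the command from $T$ steps is

$$\nu^2\big(\bar\lambda^2/\lambda^2-1\big)=1. \tag{1}$$

Below it, the error decays exponentially in $T$. At any fixed distance above it, and for sufficiently large $n$, the optimal error has order $T^{-1/2}$. Below the boundary, the best contraction factor is

$$\gamma=(1+o(1))\,\frac{\nu\bar\lambda}{\sqrt{1+\nu^2}}. \tag{2}$$

Corollary 4 gives the precise statement.

**Where the fractional power comes from.** Cancellation brings the state to a floor $f$ at the time $s$ with $\gamma^s=f$. By then, a change $\delta$ in the fastest mode of the preparation has shrunk to $\delta\lambda^s$. The smallest visible change is therefore $f\lambda^{-s}=f^{1-\log\lambda/\log\gamma}$. Theorem 1 shows that this calculation gives the optimal exponent over all policies.

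**An example.** Let half of the moduli be $.9$ and half be $.3$. The boundary is $\nu=1/2$, although the plant is stable without any control. At $\nu=.1$, the floor exponent tends to about $.555$ as $n$ grows.

## 3 General systems and the cancellation factor

An unknown pair $(A,B)$ of $n\times n$ matrices, $n\ge2$, lies in a known compact class $\Theta$. Throughout $\Theta$, both matrices are invertible and $A$ has spectral radius below one. From a known $x_0\ne0$,

$$x_{t+1}=Ax_t+Bu_t+\tau\xi_t,\qquad Y_t=x_t+\sigma\sqrt{d^2+\|x_t\|^2}\,Z_t, \tag{3}$$

with independent standard Gaussian vectors $\xi_t,Z_t$. The level $\sigma>0$ is fixed and need not be small. The floor is $f=\sigma d+\tau$, and we write $F=\log(1/f)$.

**Information and control.** Each reading $Y_1,\dots,Y_{T-1}$ reaches the actuator before its next input. Policies may be randomized and may know $\sigma,f,T$. They obey $\sum_t\|u_t\|^2\le E$ on every path, for a fixed $E>0$. Lower bounds for this class also cover every packet budget.

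**The task to be learned.** For a fixed $H\ge1$, the minimum-energy zeroing command is

$$U^*=-\mathcal C_H(A,B)^\dagger A^Hx_0,\qquad \mathcal C_H(A,B)=[A^{H-1}B,\dots,B].$$

An estimator $\widehat U$ uses the whole record. The minimax failure probability at tolerance $\varepsilon$ is

$$\mathcal P(\varepsilon)=\inf_{\text{policy},\,\widehat U}\ \sup_\Theta\ \mathbb P\{\|\widehat U-U^*\|>\varepsilon\}.$$

**The cancellation game.** For a known invertible $A$, stable or not, consider

$$\chi_{t+1}=A\chi_t+v_t,\qquad Y_t=\chi_t+\sigma\|\chi_t\|Z_t\quad(t\ge1),\qquad \chi_0\sim N(0,I). \tag{4}$$

A controller chooses $v_t$ as any measurable function of $Y_1,\dots,Y_t$ and an independent seed. Define

$$\gamma(A)=\inf\{g>0:\text{ some controller has }\|\chi_t\|/g^t\to0\text{ in probability}\}.$$

Zero input shows that $\gamma(A)$ is at most the spectral radius. Theorem 2 shows that it is positive. For stable $A$ with smallest eigenvalue modulus $\lambda(A)$, put

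$$\alpha(A)=\Big(1-\frac{\log\lambda(A)}{\log\gamma(A)}\Big)_+\in[0,1).$$

## 4 The precision laws

**Theorem 1 (The floor law at fixed noise).** *In the setting of Section 3, let $f\downarrow0$ and let $T=T(f)$ satisfy $T/F\to\infty$ and $(\log T)/F\to b\in[0,\infty)$. Put*

$$a_*(A)=\min\{1,\max\{\alpha(A),b/2\}\}.$$

1. *If $a<a_*(A)$ throughout $\Theta$, then $\mathcal P(f^a)\to0$.*
2. *If $a>a_*(A)$ at some interior point of $\Theta$, then $\liminf\mathcal P(f^a)>0$.*

**Reading Theorem 1.** The function $\alpha$ is lower semicontinuous (Section 5). The minimax exponent over a ball of plants therefore tends to $a_*(A)$ as the ball shrinks to $(A,B)$. This is the meaning of "locally minimax" above.

Cancellation attains every exponent below $\alpha$ in $O(F)$ steps. Further time leaves the exponent unchanged until $T$ reaches $f^{-2\alpha}$, where ordinary averaging takes over. Reaching the floor takes $T=f^{-2+o(1)}$. These conclusions are compatible with the fixed-depth law of Anonymous (2026), whose constants are not uniform in the depth.

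To locate $\gamma$, define for $g>0$

$$S_N(g)=\Big(\sum_{k=1}^Ng^{2k}(A^{-k})^{\mathsf T}A^{-k}\Big)^{-1},\qquad S(g)=\lim_{N\to\infty}S_N(g).$$

The limit is decreasing and solves the Riccati equation $g^2S=AS(I+S)^{-1}A^{\mathsf T}$. Put

$$\Gamma(A)=\sup\{g:\sigma^2\operatorname{tr}S(g)\ge1\}.$$

With $\kappa=\|A\|\|A^{-1}\|$, also put

$$q=\frac1{1+n\sigma^2},\qquad \omega=\frac{\kappa^2}{n}\log\frac{2n\kappa}{q},\qquad \Delta(A)=\frac{72}{q}\max\{\omega,\sqrt\omega\}.$$

**Theorem 2 (The cancellation factor over all controllers).** *For every $n\ge2$, $\sigma>0$ and invertible $A$,*

$$\Gamma e^{-\Delta}\le\gamma\le\Gamma .$$

*More precisely, the following hold in the game (4).*

1. *For $g>\Gamma$, a linear controller has $\mathbb E\|\chi_t\|^2/g^{2t}\to0$.*
2. *For $0<g<\Gamma e^{-\Delta}$, there are $C,\mu>0$ such that every controller satisfies*
$$\mathbb P\Big\{\inf_{t\ge1}\|\chi_t\|/g^t<\delta\Big\}\le C\delta^\mu\qquad\text{for all }\delta>0.$$

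If $\Gamma<1$, linear feedback thus stabilizes the known plant in mean square. If $\Gamma>e^\Delta$, the state diverges almost surely under every controller. For bounded $\kappa$ and $n\sigma^2$, the gap is $\Delta=O(\sqrt{\log n/n})$.

For fixed $A$ and $\sigma\to0$, the theorem and (6) below give $\gamma\asymp\sigma$. For stable $A$, the lost exponent $1-\alpha$ is then asymptotic to $\log(1/\lambda)/\log(1/\sigma)$.

**Theorem 3 (A phase transition without floors).** *In the setting of Section 3, let $d=\tau=0$ and $T\to\infty$.*

1. *If $\gamma<\lambda$ throughout $\Theta$, then $\mathcal P(e^{-cT})\to0$ for some $c>0$.*
2. *If $\gamma\ge\lambda$ at an interior point, then $\liminf\mathcal P(e^{-cT})>0$ for every $c>0$.*
3. *If $\Gamma e^{-\Delta}>\lambda$ at an interior point, then $\liminf\mathcal P(c/\sqrt T)>0$ for some $c>0$.*

*In all cases, open-loop inputs attain error $O(T^{-1/2})$ in probability, uniformly on $\Theta$.*

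**Corollary 4 (Normal drifts).** *Let $A_n$ be stable, invertible and normal, with bounded condition numbers. Let $B_n$ be invertible and $n\sigma^2=\nu^2$ be fixed. Suppose the left side of (1) tends to $\varrho$.*

*If $\varrho<1$, then (2) holds, and for large $n$ conclusion 1 of Theorem 3 holds on a small ball around $(A_n,B_n)$. If $\varrho>1$, then for large $n$ conclusion 3 holds on every class with $(A_n,B_n)$ in its interior.*

*Proof.* Summing a geometric series gives $\operatorname{tr}S(g)=\sum_i(|\lambda_i|^2/g^2-1)_+$. If $\varrho<1$, then for large $n$ we have $\Gamma=\nu\bar\lambda/\sqrt{1+\nu^2}<\lambda$. Hence $\alpha>0$ at $A_n$ and nearby. If $\varrho>1$, then $\Gamma\ge(1+c)\lambda$ for a fixed $c>0$ and large $n$. Since $\Delta\to0$, Theorems 2 and 3 give both claims. □

## 5 Which policies attain the precision?

The definition of $\gamma$ assumes a known plant and a Gaussian initial state. A nearly optimal controller might depend delicately on both. Restarting it with a random input and a measured scale removes that dependence. The same argument shows that contraction faster than $\gamma$ cannot be achieved reliably even at a random time.

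**Lemma 5 (Restarts).** *Let $A$ be invertible and $0<g<1$.*

1. *If $g>\gamma(A)$, there are a neighborhood $\mathcal U$ of $(A,I)$ and one controller with the following property. Run it on $\chi_{t+1}=A'\chi_t+B'v_t$ from $\chi_0=x\ne0$, with the readings of (4) at all $t\ge0$. Then*
$$\Psi=\sup_{t\ge0}\frac{\|\chi_t\|+\|v_t\|}{g^t\|x\|}$$
*is bounded in probability, uniformly over $x$ and $(A',B')\in\mathcal U$.*
2. *If $g<\gamma(A)$ and $\varepsilon>0$, there is $c>0$ such that, for all large $L$, every controller in (4) satisfies*
$$\mathbb P\{\|\chi_t\|>e^{-\varepsilon L}g^t\text{ for all }1\le t\le L\}\ge c.$$

Part 1 makes $\gamma$ upper semicontinuous at stable drifts. Since $\lambda$ is continuous, $\alpha$ is lower semicontinuous.

The order of operations also matters. Information about the dynamics can be produced at any time, while information about the preparation decays. After a brief calibration, our policy therefore cancels the state down to the floor. Only then does it refine the dynamics.

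**Proposition 6 (Cancel first, refine afterward).** *Suppose $\alpha(A)>a\ge0$ throughout $\Theta$. For small $f$, a policy using $O(F)$ steps has $\|\widehat U-U^*\|\le f^a$ with probability tending to one, uniformly over $\Theta$ and over all floors with $\sigma d+\tau\le f$.*

Appendices B and C prove these statements.

## 6 Lower bounds for nonlinear feedback

**The noise level carries little information.** Once the sequence of noise variances is fixed, (4) is a linear Gaussian experiment with a Riccati covariance. Beating the Riccati rate forces readings with atypically small norms, at a cost in log probability proportional to $n$. Summing over the possible variances costs only $O(\log n)$ per step, for bounded $\kappa$ and $n\sigma^2$. An auxiliary reading keeps this sum bounded even when the controller makes arbitrarily large excursions. Appendix A gives the argument.

**The preparation has a decaying imprint.** A change of coordinates turns an uncertain plant with known $x_0$ into a known drift with an uncertain initial state. The change also perturbs the sensor, which supplies $O(1)$ information per step. Along the fastest mode, the total information is at most a constant times

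$$\mathcal I=T+\sum_{t=1}^{T-1}\frac{\lambda^{2t}}{d^2+\|\chi_t\|^2}, \tag{5}$$

where $\chi_t$ is the transformed state. Lemma 5, Theorem 2 and the floor bound the denominators from below. Appendix D derives the lower bounds from (5).

## 7 Related work and discussion

**Physical cancellation.** The model, the command objective and the paired queries come from Anonymous (2026). So do the input coordinates, the backward reconstruction and the comparison of similar plants through their hidden states. Its Section 7.4 and Appendix Q.1 identify inverse-power amplification for one policy. Theorem 1 determines how much of that amplification every policy must incur.

**Multiplicative observation noise.** The closest converse is that of Ding et al. (2019). For a scalar plant, they find the linear mean-square threshold, improve it with a nonlinear controller, and prove that sufficiently large growth defeats every controller. The device of revealing a quantized logarithm of the state magnitude is theirs. Theorem 2 combines it with a Riccati comparison to obtain a converse that matches linear control in high dimension.

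Mean-square conditions for linear controllers under signal-proportional noise, fading and signal-to-noise constraints are classical (Lu & Skelton, 2002; Elia, 2005; Braslavsky et al., 2007). Part 1 of Theorem 2 is a calculation of that kind. Gravell et al. (2022) optimize linear output feedback under multiplicative noise and leave the comparison with nonlinear control aside.

**Information conditions.** Li et al. (2026) give directed-information conditions for stabilization under general observation laws. Those conditions involve a closed-loop information rate, whereas $\Gamma$ is computed from $A$ and $\sigma$. When $A$ is a multiple of an orthogonal matrix, $\log(\lambda/\Gamma)=\frac12\log(1+\nu^{-2})$. This is the refinement rate of Schalkwijk & Kailath (1966).

**Scope.** The results assume full actuation and radial Gaussian sensing. The learning laws also assume stability and a single preparation. Their upper bounds hold in probability, and moment risks may have smaller exponents. Theorem 1 bounds the failure probability away from zero without showing that it tends to one.

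We give no closed form for $\gamma$ in fixed dimension, and the constant in $\Delta$ is crude. In the window $\Gamma e^{-\Delta}\le\lambda\le\gamma$, Theorem 3 excludes exponential learning without identifying the exact rate.

## A The cancellation factor

### A.1 The Riccati root

For $P\succeq0$, put $\Phi(P)=P(I+P)^{-1}$. This map is monotone in the semidefinite order, and $\Phi(cP)\succeq c\,\Phi(P)$ for $0\le c\le1$. The definition gives $S_{N+1}(g)=g^{-2}A\Phi(S_N(g))A^{\mathsf T}$, and hence the Riccati equation in the limit.

The function $\operatorname{tr}S(g)$ is an infimum of continuous decreasing functions. It is therefore nonincreasing and upper semicontinuous. If $s_A$ is the least singular value of $A$, then

$$(s_A^2/g^2-1)I\preceq S(g)\preceq g^{-2}AA^{\mathsf T}.$$

Consequently

$$s_A\sqrt{1-q}\le\Gamma\le\sigma\|A\|_F,\qquad \sigma^2\operatorname{tr}S(\Gamma)\ge1. \tag{6}$$

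Set $S=S(\Gamma)/(\sigma^2\operatorname{tr}S(\Gamma))$ and $m=n+\sigma^{-2}=n/(1-q)$. Then

$$\Gamma^2S\preceq A\Phi(S)A^{\mathsf T}\preceq AA^{\mathsf T},\quad \operatorname{tr}S=qm,\quad \operatorname{tr}(I+S)=m,\quad \|I+S\|\le\frac{2\kappa^2m}{n}. \tag{7}$$

The last bound follows from $\|S\|\le\|A\|^2/\Gamma^2\le\kappa^2/(1-q)$.

### A.2 A linear controller

Let $g>\Gamma$ and choose $N$ with $\sigma^2\operatorname{tr}S_N(g)<1$. The matrices $K_k=g^{2k}S_N(g)(A^{-k})^{\mathsf T}$ satisfy

$$\sum_{k=1}^NK_kA^{-k}=I,\qquad \sum_{k=1}^Ng^{-2k}\|K_k\|_F^2=\operatorname{tr}S_N(g).$$

The controller knows $b_t=\chi_t-A^t\chi_0$ and can set it freely through $v_{t-1}$. Take $b_t=0$ for $t\le N$, and $b_t=-\sum_kK_k(Y_{t-k}-b_{t-k})$ afterward. For $t>N$ this gives

$$\chi_t=-\sigma\sum_{k=1}^N\|\chi_{t-k}\|K_kZ_{t-k}.$$

The summands are orthogonal in $L^2$. Thus $\mathbb E\|\chi_t\|^2/g^{2t}$ obeys a linear recursion whose nonnegative coefficients sum to $\sigma^2\operatorname{tr}S_N(g)<1$. It tends to zero, which proves part 1 of Theorem 2.

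### A.3 A negative-moment bound for every controller

Put

$$\beta=\frac{n}{8\kappa^2}\min\{1,\sqrt\omega\},\qquad \mu=\frac{\beta q}{3}.$$

We prove that every controller satisfies

$$\mathbb E\big(\sigma\|\chi_t\|\big)^{-\mu}\le(\Gamma e^{-\Delta})^{-\mu t},\qquad t\ge1. \tag{8}$$

Markov's inequality and a geometric sum over $t$ then give part 2 of Theorem 2, and hence $\gamma\ge\Gamma e^{-\Delta}$.

Condition on the seed. By induction, $\chi_0$ and the readings have a joint density, so every $\chi_j$ is nonzero almost surely. The same holds in the modified experiments below.

**Rounding the variance.** Let $V_j$ be the least point of the grid $\{e^{i/n}:i\in\mathbb Z\}$ with $V_j\ge\sigma^2\|\chi_j\|^2$. The true density of $Y_j$ is at most $e^{1/2}$ times the $N(\chi_j,V_jI)$ density. We may therefore use the rounded variances, at the cost of a factor $e^{t/2}$ in (8).

**An auxiliary reading.** Define

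$$W_1=\Gamma^2,\qquad V_j'=\min\{V_j,W_j\},\qquad W_{j+1}=\Gamma^2V'_j,\qquad c_j=W_j/V'_j\ge1.$$

Telescoping gives

$$\Gamma^{2t}/V_t\le\Gamma^{2t}/V'_t=\prod_{j\le t}c_j. \tag{9}$$

Give the controller $V_j$ and $\widetilde Y_j=\chi_j+\sqrt{V'_j}\,Z_j$. It recreates the rounded reading by adding independent noise of variance $V_j-V_j'$, drawn from an enlarged seed. The law of the states is unchanged.

Put $\widetilde\chi_1=v_0$, and $\widetilde\chi_j=A\widetilde Y_{j-1}+v_{j-1}$ for $j\ge2$. With $Z_0=-\chi_0$,

$$\widetilde\chi_j-\chi_j=\sqrt{W_j}\,AZ_{j-1}/\Gamma. \tag{10}$$

The quantity $\bar V_j=\max\{W_j,\sigma^2\|\widetilde\chi_j\|^2\}$ is known before step $j$. Define $R_j=\|\widetilde Y_j\|^2/(mV_j)$ and the weight

$$D_j=\begin{cases}e^{\beta(R_j-1)},&V_j\le W_j,\\ \max\{V_j/\bar V_j,\ \bar V_j/V_j\}^{1/2},&V_j>W_j.\end{cases}$$

**Summing over Gaussian experiments.** Fix a grid sequence $V_1,\dots,V_t$. Let $Q_V$ be the experiment that uses these values regardless of the state, both in the readings and in the messages to the controller. The actual law, restricted to the event that this sequence occurs, is $Q_V$ restricted to a subset. Hence

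$$\mathbb E\prod_{j\le t}\frac{c_j^\mu}{D_j}\le\sum_V\mathbb E_{Q_V}\prod_{j\le t}\frac{c_j^\mu}{D_j}. \tag{11}$$

Under $Q_V$, the state $\chi_j$ given the seed and earlier readings is Gaussian, since the inputs are known shifts. Its covariance obeys

$$P_1=AA^{\mathsf T},\qquad P_{j+1}=V'_jA\Phi(P_j/V'_j)A^{\mathsf T}.$$

We have $P_j\succeq W_jS$ for all $j$. For $j=1$ this is (7). If it holds at $j$, then $P_j/V_j'\succeq S$, so (7) gives $P_{j+1}\succeq V'_j\Gamma^2S=W_{j+1}S$.

Suppose $V_j\le W_j$ and put $h=2\beta/m$. The conditional covariance of $\widetilde Y_j/\sqrt{V_j}$ is at least $I+c_jS$. A Gaussian vector $X$ with covariance $\Sigma$ and any mean satisfies $\mathbb Ee^{-h\|X\|^2/2}\le\det(I+h\Sigma)^{-1/2}$. Thus

$$\mathbb E_{Q_V}[e^{-\beta R_j}\mid\text{past}]\le e^{-\ell(c_j)},\qquad \ell(c)=\tfrac12\log\det\big(I+h(I+cS)\big).$$

The function $\ell$ is convex in $\log c$. By (7), the inequality $\log(1+x)\ge x-x^2/2$, and $h\|I+S\|\le1/2$,

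$$\ell(1)\ge\beta-\frac{2\kappa^2\beta^2}{n},\qquad \ell'(1)\ge\frac{h\operatorname{tr}S}{2(1+h\|I+S\|)}\ge2\mu .$$

It follows that

$$\mathbb E_{Q_V}[c_j^\mu/D_j\mid\text{past}]\le e^{2\kappa^2\beta^2/n}\,c_j^{-\mu}.$$

The sum of $c_j^{-\mu}$ over grid values $V_j\le W_j$ is at most $1+n/\mu$. For $V_j>W_j$ we have $c_j=1$, and the sum of $1/D_j$ is at most $2+4n$.

The law of the readings before step $j$ does not depend on $V_j$ or later values. We can therefore sum (11) backward, one step at a time:

$$\mathbb E\prod_{j\le t}\frac{c_j^\mu}{D_j}\le C_1^t,\qquad C_1=e^{2\kappa^2\beta^2/n}(1+n/\mu)+2+4n. \tag{12}$$

**The weights under the actual law.** If $V_j>W_j$, then $\sqrt{V_j}$ is within a factor $e^{1/(2n)}$ of $\max\{\sqrt{W_j},\sigma\|\chi_j\|\}$. By (10), this maximum is within a factor $1+\sigma\|AZ_{j-1}\|/\Gamma$ of $\bar V_j^{1/2}$. In both cases of its definition, therefore, $D_j\le D'_jD''_j$, where

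$$D_j'=\exp\big(\beta(R_j-1)\mathbf 1\{V_j\le W_j\}\big),\qquad D_j''=2\big(1+\sigma\|AZ_{j-1}\|/\Gamma\big).$$

Condition on $\chi_0$ and the past. If $V_j\le W_j$, then $mR_j=\|y+Z_j\|^2$ with $\|y\|^2\le\sigma^{-2}$. For $\vartheta=4\beta/m\le1/2$,

$$\log\mathbb Ee^{\vartheta\|y+Z_j\|^2/2}=-\frac n2\log(1-\vartheta)+\frac{\vartheta\|y\|^2}{2(1-\vartheta)}\le\frac{\vartheta m}{2(1-\vartheta)}\le2\beta+\frac{16\beta^2}{m}.$$

Hence $\mathbb E\prod_{j\le t}(D_j')^2\le e^{16\beta^2t/n}$. The $D_j''$ are independent. By (6), $\sigma\|A\|_F/\Gamma\le\kappa/\sqrt q$, so each has $L^2$ norm at most $4\kappa/\sqrt q$. Cauchy–Schwarz gives

$$\mathbb E\prod_{j\le t}D_j\le C_2^t,\qquad C_2=4e^{8\beta^2/n}\kappa/\sqrt q. \tag{13}$$

**Conclusion.** A second application of Cauchy–Schwarz, to (12) and (13), yields $\mathbb E\prod_jc_j^{\mu/2}\le(C_1C_2)^{t/2}$. Now use (9), the bounds $V_t\le e^{1/n}\sigma^2\|\chi_t\|^2$ and $\mu\le n$, and the rounding factor. In the original game,

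$$\mathbb E\big(\Gamma^t/(\sigma\|\chi_t\|)\big)^\mu\le(e^2C_1C_2)^{t/2}.$$

Put $X=2n\kappa/q\ge4$. The choice of $\beta$ gives $\kappa^2\beta^2/n\le(\log X)/64$. Since $\omega\ge1/n$, it also gives $n/\mu\le24\kappa^2\sqrt n/q$. Therefore $C_1\le3X^{2+1/32}$ and $C_2\le X^{1+1/8}$, so $e^2C_1C_2\le X^6$. Finally, $3\log X=\mu\Delta$. This proves (8) and Theorem 2. □

## B Restarting a nonlinear controller

We show that the conclusion of Lemma 5(1) follows from this hypothesis: for some $\varepsilon>0$ and a sequence $L\to\infty$, there are controllers in (4) with

$$\mathbb P\{\|\chi_t\|\le e^{-\varepsilon L}g^t\text{ for some }1\le t\le L\}\to1. \tag{14}$$

This implication proves both parts. If $g>\gamma$, then (14) holds with $t=L$ and a small $\varepsilon$. If part 2 fails, then (14) holds along a subsequence. The resulting controller, started at time 1 in (4), gives $\gamma\le g$, a contradiction.

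Truncate the inputs of the $L$th controller at a deterministic bound large enough to preserve (14). Constants $C$ below do not depend on $L$.

**One block.** From a state $x$, read $Y_0$, set $r=L\|Y_0\|$, and draw $\zeta\sim N(0,I)$. Run a fresh copy of the controller on the scaled readings $Y_t/r$, and let $v_t^\circ$ be its outputs. Apply $v_0=r(A\zeta+v_0^\circ)$. At $t=1,\dots,L$, proceed as follows.

- If $\|Y_t\|\le rLe^{-\varepsilon L}g^t$, apply zero and end the block at $N=t+1$. Call this a success.
- Otherwise, if $t<L$, apply $rv_t^\circ$.
- Otherwise apply $-\sum_{j<L}A^{L-j}v_j$, which undoes the earlier inputs on the nominal plant, and end at $N=L+1$.

If $Y_0=0$, apply only zero inputs. The rule commutes with scaling, so we may assume $\|x\|=1$.

**Success is likely.** We have $\chi_1/r=A'x/r+B'A\zeta+B'v_0^\circ$. Given $r$, removing the shift $A'x/r$ changes the law of the scaled states and readings by at most $C/r$ in total variation. Moreover, $r\to\infty$ in probability, uniformly in $x$.

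Without the shift and at $(A',B')=(A,I)$, the scaled run is the game (4). There $\max_{t\le L}\|Y_t\|/\|\chi_t\|\le L$ with probability tending to one, so (14) makes success likely.

For fixed $L$ and seed, the joint density of $\zeta$ and the scaled readings is continuous in $(A',B')$ at $(A,I)$, at almost every point. Scheffé's lemma gives a neighborhood $\mathcal U_L$ on which the unshifted law moves by at most $1/L$. Hence the failure probability tends to zero as $L\to\infty$, uniformly over $x$ and $\mathcal U_L$.

**A block contracts.** Shrink $\mathcal U_L$ so that $\|A'\|\le\|A\|+1$ and so that, after a failure, the net effect of all inputs has norm at most $r(1+\|\zeta\|)$. This is possible because the $v_t^\circ$ are bounded. Put

$$\Xi=(1+\sigma\|Z_0\|)(1+\|\zeta\|)\Big(1+\sum_{1\le t<N}\frac{\|\chi_t\|}{\|Y_t\|}\Big).$$

Given the past, each ratio has the law of $1/\|e_1+\sigma Z\|$. Its mean is finite because $n\ge2$. Thus $\mathbb E\,\Xi\le CL$.

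The quantity $X=\|\chi_N\|/g^N$ is at most $CL^2e^{-\varepsilon L}\Xi$ on success and at most $e^{CL}\Xi$ on failure. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb EX^{1/L}\le(CL)^{1/L}\Big[(CL^2)^{2/L}e^{-2\varepsilon}+e^{2C}\,\mathbb P(\text{failure})\Big]^{1/2}\longrightarrow e^{-\varepsilon}.$$

Fix $L$ for which this bound is at most some $\vartheta<1$. Set $\mathcal U=\mathcal U_L$ and repeat the block. At the successive starting times $t_0=0,t_1,\dots$,

$$\mathbb E\big(\|\chi_{t_k}\|/g^{t_k}\big)^{1/L}\le\vartheta^k .$$

Within a block, all states and inputs are at most $C_L(1+\sigma\|Z_0\|)(1+\|\zeta\|)$ times its starting norm. Summing over blocks bounds $\mathbb E\Psi^{1/L}$ uniformly. □

## C Learning the command

Constants now depend on $\Theta,\sigma,E,H,x_0$ and the target exponent. Write $\mathcal N_d(x)$ for the law of a reading at state $x$. The Gaussian divergence formula and Pinsker's inequality give

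$$\mathrm{KL}\big(\mathcal N_d(x)\,\|\,\mathcal N_{d'}(x')\big)\le C\varrho^2,\quad \mathrm{TV}\le C\varrho,\qquad\text{if }\ \varrho=\frac{\|x-x'\|+|d-d'|}{\sqrt{d^2+\|x\|^2}}\le\frac12. \tag{15}$$

By compactness, $\|A^t\|$ decays geometrically, uniformly on $\Theta$. All probability statements in this appendix are uniform on $\Theta$.

### C.1 Open-loop calibration

For $t<N$, apply $u_t=\rho\epsilon_t$, with independent uniform $\epsilon_t\in\{\pm1\}^n$ and $\rho^2=E/(2nN)$. Then apply two zero inputs. For $k=1,2$,

$$\Big\|\frac1{N\rho}\sum_{t<N}Y_{t+k}\epsilon_t^{\mathsf T}-A^{k-1}B\Big\|_{L^2}\le C(N^{-1/2}+f). \tag{16}$$

To see this, expand the state as a convolution. At each nonzero lag, the products of input signs are orthogonal across $t$. Summing the lags with their geometric weights gives $O(N^{-1/2})$. The initial state contributes $O(1/(N\rho))$ and process noise contributes $O(\tau/(\rho\sqrt N))$. The readout terms are orthogonal, with total variance $O((1+N\rho^2+Nf^2)/(N\rho)^2)$.

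This yields estimates $\bar A,\bar B$ with errors $O(N^{-1/2}+f)$ in probability. The final state has the same order. With $N=T-2$, the plug-in command proves Theorem 1(1) for $a<\min\{1,b/2\}$, and also the last assertion of Theorem 3.

### C.2 Proof of Proposition 6

We describe a policy whose energy is $E/2+o(1)$ in probability. Switching to zero inputs before the cap would be exceeded makes it admissible, and changes it with vanishing probability.

**Choosing a controller.** For each drift $A_0$ in the class, choose $g\in(\gamma(A_0),1)$ and $0<\lambda_0<\lambda(A_0)$ such that

$$1-\log\lambda_0/\log g>a. \tag{17}$$

Shrink the neighborhood in Lemma 5(1) so that $\|A^{-t}\|\le C\lambda_0^{-t}$ on it. Take a finite cover of the class by smaller concentric neighborhoods.

Calibrate with $N=\lceil\sqrt F\rceil$, ending at $t_0=N+2$. With probability tending to one, $\bar A$ selects a controller whose neighborhood contains $(A,B\bar B^{-1})$, and $\|\bar B^{-1}B-I\|\le1/2$. Also $x_{t_0}\to0$ in probability. Let $g,\lambda_0$ be the selected values.

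**Cancelling to the floor.** Run that controller from time $t_0$, with $u_t=\bar B^{-1}v_t$. Stop at the first time $s$ with $\|Y_s\|\le fF^5$, or after $\lceil F/\log(1/g)\rceil$ steps.

Let $\chi_t$ be $x_t$ minus the response to process noise since $t_0$. With probability tending to one, throughout this stage,

$$\|x_t-\chi_t\|\le fF,\qquad \|Z_t\|\le F,\qquad \|x_t\|\le F\|Y_t\|.$$

The last bound uses $\mathbb P\{\|Y_t\|<\|x_t\|/F\mid x_t\}\le CF^{-n}$ and a union bound over $O(F)$ steps.

While $\|\chi_t\|\ge fF^3$, (15) bounds the distance between $\mathcal N_d(x_t)$ and $\mathcal N_0(\chi_t)$ by $CF^{-2}$. We can thus couple the run with the floor-free run of Lemma 5 until $\|\chi_t\|<fF^3$, with failure probability $o(1)$.

In the floor-free run, states and inputs are at most $\Psi\|x_{t_0}\|g^{t-t_0}$. That level is therefore reached within the allotted time, and the energy used tends to zero in probability. The reading at that level is at most $fF^5$, so the stopping test is met no later. Hence $\|x_s\|\le fF^6$ with probability tending to one. Condition on such a history.

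**Refining the dynamics.** Let $M=B^{-1}AB$ and $\rho=1/F$, and start from $\widehat M=0$. In each round, apply $\ell\ge1$ zero inputs and draw $j$ uniformly from $\{1,\dots,n\}$. Then apply the pair $\rho e_j,\ -\rho\widehat Me_j$. A round starting at $x$ ends at

$$x^+=A^{\ell+2}x+\rho B(M-\widehat M)e_j+\text{process noise of order }\tau .$$

With its endpoint reading $Y$, add $h\rho^{-1}\bar B^{-1}Y$ to column $j$ of $\widehat M$, where $0<h<1$.

After $k$ rounds, let $p_k=\mathbb E\|M-\widehat M\|_F^2$ and $y_k=\mathbb E\|x/\rho\|^2$. Put $\eta=\sup_\Theta\|A^{\ell+2}\|^2$. We have $\|I-h\bar B^{-1}B\|\le1-h/2$, and the readout noise is conditionally centered. Convexity of the squared norm gives

$$\begin{aligned}p_{k+1}&\le\Big(1-\frac h{2n}+Ch^2\Big)p_k+Ch\big(\eta y_k+f^2F^2\big),\\ y_{k+1}&\le C\big(p_k+\eta y_k+f^2F^2\big),\end{aligned}$$

with $C\ge1$ independent of $h$ and $\ell$. Take $h=1/(4nC)$, and then take $\ell$ large. The quantity $p_k+hy_k/(8nC)$ contracts by a fixed factor, up to an additive $O(f^2F^2)$. After $O(F)$ rounds, $p_k=O(f^2F^2)$. The expected energy of these rounds is $O(1/F)$.

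**Recovering the preparation.** For $z_0=B^{-1}x_0$, the dynamics give

$$z_0=-\sum_{t<s}M^{-t-1}u_t+M^{-s}B^{-1}x_s-\tau\sum_{t<s}M^{-t-1}B^{-1}\xi_t .$$

Set $\widehat z_0=-\sum_{t<s}\widehat M^{-t-1}u_t$. In the equivalent norm $\sup_{t\ge0}\lambda_0^t\|M^{-t}x\|$, the matrix $M^{-1}$ has norm at most $1/\lambda_0$. Since $s\|\widehat M-M\|\to0$ in probability, telescoping gives

$$\|\widehat M^{-t}-M^{-t}\|\le Ct\lambda_0^{-t}\|\widehat M-M\|,\qquad t\le s.$$

The inputs are bounded and $s\le F/\log(1/g)+o(F)$. With probability tending to one, therefore,

$$\|\widehat z_0-z_0\|\le F^C\lambda_0^{-s}f\le f^{\,1-\log\lambda_0/\log g-o(1)}.$$

The command equals $-\mathcal C_H(M,I)^\dagger M^Hz_0$, a locally Lipschitz function of $(M,z_0)$. Substituting the estimates and using (17) proves the proposition. □

The proposition covers the remaining case of Theorem 1(1), because $T/F\to\infty$. Under the hypothesis of Theorem 3(1), lower semicontinuity and compactness give $\inf_\Theta\alpha>0$. Applying the proposition with $f=e^{-c'T}$ and a small $c'$ proves that assertion.

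## D The command converse

### D.1 Comparing two nearby plants

Fix an interior pair $(A,B)$ and put $\lambda=\lambda(A)$. For $w$ in a sufficiently small ball, define

$$G_w=I+wx_0^{\mathsf T}/\|x_0\|^2,\qquad \theta_w=(G_w^{-1}AG_w,\ G_w^{-1}B)\in\Theta .$$

Under $\theta_w$, the state $\chi_t=G_wx_t$ satisfies

$$\chi_0=x_0+w,\qquad \chi_{t+1}=A\chi_t+Bu_t+\tau G_w\xi_t,\qquad Y_t\sim\mathcal N_d(G_w^{-1}\chi_t).$$

Multiplying the zeroing constraint by $G_w$ gives $U^*(\theta_w)=-\mathcal C_H(A,B)^\dagger A^H(x_0+w)$. This is an injective affine function of $w$.

**Lemma 7.** *Let $w$ lie in the inner half of this ball, and let $\mathcal I$ be as in (5). Suppose a policy has $\mathbb P_w\{\mathcal I\le I_0\}\ge c_0>0$. Then every estimator has error exceeding $c/\sqrt{I_0}$ with probability at least $c_0/4$ at some plant in $\Theta$. The constant $c>0$ does not depend on $w,T,d,\tau,I_0$ or the policy.*

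*Proof.* Choose a real unit vector $\psi$ with $\|A^t\psi\|\le C\lambda^t$, by normalizing the real or imaginary part of an eigenvector. Put $w'=w+\delta\psi$, with $\delta=c'/\sqrt{I_0}$.

Compare the joint laws of the seed, the increments $\tau G_w\xi_t$ (respectively $\tau G_{w'}\xi_t$), and the readings. Each increment contributes at most $C\delta^2$ to the divergence, and contributes zero if $\tau=0$. On a common history the inputs agree, and $\chi'_t=\chi_t+\delta A^t\psi$. The physical states thus differ by at most $C\delta(\lambda^t+\|\chi_t\|)$.

Compute (5) from the formula for $\chi_t$ at parameter $w$ under both laws. Stop just before the first reading whose term would take its running value above $I_0$. For small $c'$, (15) applies to all earlier readings. The chain rule bounds the divergence of the stopped laws by $C\delta^2I_0$. Their total variation distance is then at most $c_0/2$, after decreasing $c'$.

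On $\{\mathcal I\le I_0\}$ nothing is stopped. The two full laws therefore share mass at least $c_0/2$. Their commands differ by a fixed multiple of $\delta$, so on at least half of this mass the estimate is far from one of them. □

### D.2 Proof of Theorem 1(2)

Either $a>\max\{\alpha(A),b/2\}$ or $a>1$.

**The first case.** Fix $a'\in(\alpha(A),a)$. Choose $0<g<\min\{\gamma(A),\lambda\}$ such that $\vartheta=\log\lambda/\log g\in(0,1)$ satisfies $1-\vartheta<a'$. Put

$$L=\lceil2F/\log(1/\lambda)\rceil,\qquad \eta=L^{-2},\qquad w=\eta\zeta,\quad\zeta\sim N(0,I).$$

We may discard the event $\|w\|>L^{-3/2}$, whose probability vanishes.

Let $\chi_t^\circ$ be $\chi_t$ without the response to process noise. For $t\ge1$, the sequence $\chi_t^\circ/\eta$ follows the dynamics in (4), with initial state $\zeta$ and the known term $Ax_0/\eta$ absorbed in $v_0$. With probability tending to one, $\|\chi_t-\chi_t^\circ\|\le fF$ for all $t\le L$.

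While $\|\chi_t^\circ\|\ge fF^3$, (15) bounds the distance between the actual reading law and $\mathcal N_0(\chi_t^\circ)$ by $C(L^{-3/2}+F^{-2})$. We can therefore couple the first $L$ steps with the game until that level is crossed, with failure probability $o(1)$.

Fix $\varepsilon>0$. By Lemma 5(2), with probability at least $c-o(1)$,

$$\|\chi_t\|\ge\tfrac12\eta e^{-\varepsilon L}g^t\qquad\text{for all }1\le t\le L\text{ with }\eta e^{-\varepsilon L}g^t\ge fF^3. \tag{18}$$

Indeed, on the event in that lemma the level cannot be crossed during these times.

The floor supplies a second bound. With probability tending to one,

$$d+\|\chi_t\|\ge f/(Ft)\qquad\text{for all }t\ge1. \tag{19}$$

This is immediate if $\sigma d\ge f/2$. Otherwise $\tau\ge f/2$, and the fresh process increment gives $\mathbb P\{\|\chi_t\|<f/(Ft)\}\le C(Ft)^{-n}$. These probabilities have a vanishing sum.

For $t\le L$, (18) and (19) imply

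$$d+\|\chi_t\|\ge F^{-C}e^{-\varepsilon L}\max\{g^t,f\}\ge F^{-C}e^{-\varepsilon L}\lambda^tf^{1-\vartheta},$$

because $\max\{g^t,f\}\ge g^{\vartheta t}f^{1-\vartheta}$. For $t>L$, (19) and $\lambda^L\le f^2$ bound the remaining sum in (5) by $O(1)$.

Choose $\varepsilon$ small enough. For small $f$ we then have $\mathcal I\le T+f^{-2a'}$ with probability at least $c/2$, averaged over $w$. Some fixed $w$ has this probability too. Lemma 7 forces error of order $(T+f^{-2a'})^{-1/2}$ with probability at least $c/8$. This exceeds $f^a$ for small $f$, and all constants are independent of the policy.

**The second case.** Compare $(A,B)$ with $(A,(1+\delta)B)$. Their commands are $U^*\ne0$ and $U^*/(1+\delta)$.

If $\tau\ge f/2$, include the states in the record. The divergence is then at most $\delta^2\|B\|^2E/(2\tau^2)$, as in Proposition 12 of Anonymous (2026).

If $\sigma d\ge f/2$, include the process noise instead. On a common history, stability bounds the sum of squared state differences by $C\delta^2E$. By (15), the divergence is at most $C\delta^2E/d^2$ when $\delta/d$ is small.

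In either case, take $\delta$ to be a small multiple of $f$. The two laws then share mass at least $1/2$, which forces error of order $f$ with probability at least $1/4$. This exceeds $f^a$ for small $f$. □

### D.3 Proof of Theorem 3(2) and (3)

Let $d=\tau=0$ and again take $w=\eta\zeta$. For fixed small $w$, (15) and the chain rule bound the total variation distance between the actual run and the scaled game by $C\sqrt T\|w\|$.

For part 2, take $\eta=T^{-2}$ and $g<\lambda\le\gamma$. Lemma 5(2) with $L=T$ gives $\|\chi_t\|\ge T^{-2}e^{-\varepsilon T}g^t$ for all $1\le t<T$, with probability bounded below. Given $c>0$, choose $g$ close to $\lambda$ and $\varepsilon$ small. On this event, $\mathcal I\le e^{cT}$ for large $T$. Lemma 7 forces error of order $e^{-cT/2}$, which exceeds $e^{-cT}$.

For part 3, choose $\lambda<g<\Gamma e^{-\Delta}$ and $\eta=c_1/\sqrt T$. By Theorem 2, there is $\delta_0>0$ such that the scaled game has $\|\chi_t\|\ge\delta_0\eta g^t$ for all $t\ge1$, with probability at least $7/8$. For small $c_1$, the same bound holds in the actual run with probability at least $1/2$, averaged over small $w$. On this event,

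$$\mathcal I\le T+(\delta_0\eta)^{-2}\sum_{t\ge1}(\lambda/g)^{2t}\le CT .$$

Lemma 7 forces error exceeding $c/\sqrt T$ with probability at least $1/8$. □
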